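# Buffered Policies and Instance-Dependent Performance Bounds for Fixed-Horizon Dynamic Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon problems in which a decision maker selects at most $N$ independently evolving items per period. Brown and Smith showed that a Lagrangian index policy comes within $O(\sqrt N)$ of the Lagrangian upper bound. That rate is tight in the worst case, but the policy can lose order $\sqrt N$ even when an optimal policy comes within one unit of the bound. For any fixed horizon, bounded rewards and arbitrary nonidentical finite-state items, we construct a polynomial-time policy whose guarantee adapts to the instance. If an optimal policy falls short of the bound by $\Delta$, ours falls short by $O\big(N^{(1-\theta)/2}(1+\Delta)^{\theta}\big)$. If some policy has a realized shortfall of at most $R$ with probability $1-(2N)^{-C}$, ours has expected shortfall $O(R+\log 2N)$. The exponents $\theta>0$ and $C$ and all constants depend only on the horizon, and no nondegeneracy or uniqueness condition is needed. Under the randomized exponential time hypothesis, there is a fixed horizon for which no polynomial-time policy attains $\theta>1/2$.

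*Keywords:* dynamic programming, restless bandits, Lagrangian relaxations, instance-dependent bounds

## 1. Introduction

A retailer with limited shelf space must decide each week which products to display. An employer with limited interview slots must decide in each round which applicants to see. In these dynamic selection problems, a decision maker (DM) controls many items that interact only through a limit on how many can be selected. The dynamic program (DP) is too large to solve, so it is common to put a price on selection, solve a DP for each item, and use the resulting Lagrangian value $L$ as an upper bound on the optimal value $V^*$.

Brown and Smith (2020, Theorem 1), BS hereafter, proved that an index policy built from optimal prices, with suitable tiebreaking, is within $K\sqrt N$ of $L$. Here $N$ is the largest selection limit and, for rewards in $[0,1]$, $K$ depends only on the horizon. The duality gap $\Delta=L-V^*$ can itself have order $\sqrt N$, so no better rate holds for all problems. On a given problem, however, $\Delta$ may be far smaller, and the index policy need not benefit.

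In this paper, we show that a single polynomial-time policy improves on $\sqrt N$ by a power of $N$ whenever any policy does. The key is a structural result. If a policy reliably stays close to the Lagrangian bound, then there is a collection of item-by-item plans in which the freedom left to the DM covers several standard deviations of the uncertainty in future selections. Such plans can be found by linear programming and then carried out with little loss.

### 1.1. Literature Review

Lagrangian relaxations of these problems go back to Whittle (1988), Hawkins (2003) and Adelman and Mersereau (2008). For finite horizons, Hu and Frazier (2017) proved asymptotic optimality, Zayas-Cabán et al. (2019) obtained a gap of $O(\sqrt N\log N)$, and BS obtained $O(\sqrt N)$ for nonidentical items. Brown and Zhang (2022, 2025) extended this rate to more general linking constraints and to reoptimization.

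A second stream obtains faster rates under conditions on the relaxation. For identical items and a nondegenerate relaxation, Zhang and Frazier (2021) prove an $O(1)$ gap and Gast et al. (2024) an exponentially small one. Brown and Zhang (2025) prove an $O(1)$ gap under nondegeneracy with a fixed number of item types. Zhang (2024), as summarized by Hong et al. (2026), gives bounds for fully heterogeneous items that improve with the degree of nondegeneracy. These are the closest results to ours. They give sufficient conditions for a small gap, whereas our bound applies whenever a small gap is attainable.

Finally, Yan et al. (2025) treat degenerate problems through a Gaussian approximation. For copies of one fixed item and a unique relaxed solution, they come within a polylogarithmic amount of $V^*$. On those problems their guarantee can be stronger than ours. It does not cover nonidentical items, and its constants depend on the item's parameters.

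### 1.2. Contributions and Outline

For a fixed horizon, our contributions are:

(i) a polynomial-time policy whose gap is at most a constant times the best high-probability shortfall on the same instance, plus a logarithmic term (Theorem 1);

(ii) the resulting bound $K\sqrt N\,\big((1+\Delta)/\sqrt N\big)^\theta$, which is never of larger order than the BS bound and is of smaller order whenever $\Delta=o(\sqrt N)$ (Corollary 1); and

(iii) a proof that, under the randomized exponential time hypothesis, $\theta$ cannot in general exceed $1/2$ (Theorem 2).

These are theoretical results. The policy is not an index policy, the degree of its running time grows with the horizon, and our proof gives large constants and a small $\theta$.

We describe the model in §2 and the policy in §3. The performance guarantees are in §4 and the hardness result is in §5. Longer proofs are in the appendices.

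## 2. The Dynamic Selection Problem

### 2.1. General Model

There are $T$ periods and $S$ items. Item $s$ has a finite state space and a given initial state $x_{1,s}$. In period $t$, the DM observes all states and chooses actions $u_{t,s}\in\{0,1\}$ subject to
$$n_t=\sum_s u_{t,s}\le N_t ,$$
where the $N_t$ are integers between $1$ and $S$. Item $s$ earns $r_{t,s}(x,u)\in[0,1]$ and moves to a random state $\tilde\chi_{t,s}(x,u)$, independently of the other items. Other bounded rewards can be rescaled to this range.

Policies may be randomized and history dependent. We write $V^\pi$ for the expected total reward of a feasible policy, $V^*$ for its maximum, and $N=\max_t N_t$. The data are rational and given as tables. A policy is *polynomial-time* if, for fixed $T$, it can be computed and run in time polynomial in the size of these tables.

Throughout, $K$ denotes a positive constant that depends only on $T$ and may change from line to line. For $v\in\mathbb R^T$, $|v|$ is the $\ell_1$ norm and $\|v\|$ is the $\ell_\infty$ norm. The unit vectors are $e_1,\dots,e_T$.

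### 2.2. The Lagrangian Bound and the Shortfall

For prices $\lambda\ge0$, let $V^\lambda_{T+1,s}=0$ and
$$V^\lambda_{t,s}(x)=\max_{u\in\{0,1\}}\big\{r_{t,s}(x,u)-\lambda_tu+\mathbb E V^\lambda_{t+1,s}(\tilde\chi_{t,s}(x,u))\big\}.$$
The Lagrangian bound is
$$L=\min_{\lambda\ge0}\Big\{\sum_t\lambda_tN_t+\sum_sV^\lambda_{1,s}(x_{1,s})\Big\}.$$
It equals the optimal value when the selection limits need hold only in expectation, and it can be computed by a linear program (LP); see BS, §3. We fix an optimal $\lambda$. Item values lie in $[0,T-t+1]$, so not selecting is optimal at any price of $T$ or more. Hence $\lambda_t\le T$.

Define the *cost* of an action as
$$c_{t,s}(x,u)=V^\lambda_{t,s}(x)-r_{t,s}(x,u)+\lambda_tu-\mathbb E V^\lambda_{t+1,s}(\tilde\chi_{t,s}(x,u))\in[0,2T],$$
and the *shortfall* of a feasible policy as the random variable
$$R^\pi=\sum_{t,s}c_{t,s}(x_{t,s},u_{t,s})+\sum_t\lambda_t(N_t-n_t)\ \ge 0 .$$
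The value functions telescope in expectation, so $\mathbb ER^\pi=L-V^\pi$. In fact $L-R^\pi$ is the realized reward adjusted by the control variate of BS, §7.2.

The best shortfall attainable with confidence $1-\varepsilon$ is
$$G(\varepsilon)=\min\{R\ge0:\ \mathbb P(R^\pi>R)\le\varepsilon\ \text{ for some feasible }\pi\}.$$
No computational restriction is placed on $\pi$ here. Markov's inequality and Theorem 1 of BS give, respectively,
$$G(\varepsilon)\le\Delta/\varepsilon\qquad\text{and}\qquad\Delta\le K\sqrt N. \tag{1}$$

It is convenient to append $N$ idle items, each with one state and zero rewards, and to count them in $S$. Selecting an idle item costs $\lambda_t$, the same as leaving a slot empty, so $V^*$, $L$ and all shortfalls are unchanged. Any feasible policy can then be padded to select exactly $N_t$ items, in which case its shortfall is its total cost.

### 2.3. An Example with Risky and Safe Items

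Let $T=2$, $N_1=N$ and $N_2=N/2$, with $N$ even. There are $N$ risky items and $N/2$ safe items. Selecting a risky item in period 1 earns $1/N$ and makes it good with probability $1/2$. Selecting a safe item in period 1 earns nothing and makes it good for certain. A good item earns $1$ if selected in period 2. All other rewards are zero.

Here $L=1+N/2$, and the relaxation attains this only by selecting exactly the risky items in period 1. Any policy that starts this way falls short by
$$\mathbb E\big(N/2-\mathrm{Bin}(N,1/2)\big)^+\sim\sqrt{N/(8\pi)}$$
or more. This includes the optimal Lagrangian index policy, with or without reoptimization. Selecting only the safe items gives a shortfall of exactly $1$. Thus $\Delta\le1$ and $G\le1$, and Theorem 1 below gives a gap of $O(\log N)$.

## 3. Buffered Policies

### 3.1. Plans

A period-$t$ *option* for an item in state $x$ specifies an action and, if $t<T$, a *lottery* for each next state $y$. This lottery is a finitely supported distribution over period-$(t+1)$ options in state $y$. The *forecast* $f(o)\in[0,1]^T$ of an option lists the probabilities that the item is selected in each period when the option is followed, with zeros before period $t$. The forecast $f(\ell)$ of a lottery is the average forecast of its options.

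A period-$t$ *plan*, at a given joint state, assigns each item a lottery $\ell_{t,s}$ over its period-$t$ options. Following the plan independently for each item, without regard to the selection limits, generates lotteries $\ell_{\tau,s}$, options $o_{\tau,s}$ and actions $u_{\tau,s}$. Let $\xi_{t,s}=0$ and
$$\xi_{\tau,s}=u_{\tau-1,s}e_{\tau-1}+f(\ell_{\tau,s})-f(o_{\tau-1,s})\quad(\tau>t),\qquad g_{\tau,s}=f(o_{\tau,s})-f(\ell_{\tau,s})\quad(\tau\ge t).$$
These are the forecast revisions caused by state transitions and by lottery draws. They are martingale differences, and
$$\sum_{\tau\ge t}u_{\tau,s}e_\tau=f(\ell_{t,s})+\sum_{\tau\ge t}(\xi_{\tau,s}+g_{\tau,s}). \tag{2}$$
Each of $\xi$, $g$ and $\xi+g$ has coordinates in $[-1,1]$.

Let $c$ be the plan's expected total cost and $m=\sum_sf(\ell_{t,s})$ its vector of expected selections. For a direction $v\in\mathbb R^T$, define
$$\Sigma_\tau=\sum_s\mathbb E\,\xi_{\tau,s}\xi_{\tau,s}^\top,\qquad\sigma_\tau(v)=\sqrt{v^\top\Sigma_\tau v},\qquad F_\tau(v)=\sum_s\mathbb E|v\cdot g_{\tau,s}|.$$
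Thus $\sigma_\tau$ measures noise that the DM cannot control, and $F_\tau$ measures how far the DM could move the forecast by overriding lottery draws. Orthogonality in (2) gives, for each coordinate $j$,
$$(\Sigma_\tau)_{jj}\le\sum_s\mathbb E(\xi_{\tau,s}+g_{\tau,s})_j^2\le\sum_s\operatorname{Var}(u_{j,s})\le m_j. \tag{3}$$

Write $\mathbf N^t=(0,\dots,0,N_t,\dots,N_T)$. A period-$t$ plan is **$(z,\rho)$-buffered** if
$$c\le\rho,\qquad\|m-\mathbf N^t\|\le\rho,\qquad z\,\sigma_\tau(v)\le F_\tau(v)+\rho|v|\quad\text{for all }\tau>t\text{ and }v\in\mathbb R^T.$$
The last condition is a multidimensional form of the familiar rule of holding $z$ standard deviations of safety stock.

### 3.2. The Tracking Policy

Given a period-1 plan, the *tracking policy* controls a virtual copy of the system and has the real items imitate it. We borrow this use of a virtual system from Hong et al. (2023). Each item independently receives a *duty period* $d_s$, uniform on $\{1,\dots,T\}$. In period $t$:

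(a) Each virtual item draws an option $o_s$ from its current lottery. Items with $d_s=t$ also draw an independent second option $o_s'$.

(b) Let $D_t=\sum_s(\xi_{t,s}+g_{t,s})$, computed with the first draws. Solve
$$\eta_t=\min_{0\le y_s\le1}\Big\|D_t+\sum_{s:\,d_s=t}y_s\big(f(o_s')-f(o_s)\big)\Big\|. \tag{4}$$
Among the $y$ that produce the same optimal vector, take a vertex, which has at most $T$ fractional coordinates. Items with $y_s=1$ adopt their second option, and all others keep their first.

(c) Real items that have not been retired take their virtual actions. If this would select more than $N_t$ items, retire the excess. A retired item is never selected again, and its virtual transitions are simulated. All other virtual transitions are copied from the real ones.

This policy is feasible by construction.

**Proposition 1** (Tracking). *There is an integer $K_0\ge1$, depending only on $T$, such that if $z\ge1$, $\rho\ge z^2$ and the plan is $(K_0z,\rho)$-buffered, then its tracking policy $\pi$ satisfies*
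$$\mathbb P(R^\pi>K\rho)\le Ke^{-z^2}\qquad\text{and}\qquad L-V^\pi\le K\big(\rho+\sqrt N e^{-z^2/2}\big).$$

*Proof.* See Appendix A.1. ∎

### 3.3. Linear Programming Formulation

The buffering condition is not convex, because mixing two plans averages their variances rather than their standard deviations. The covariance matrices have fixed dimension, however, so we can enumerate them and solve one LP for each choice.

**Proposition 2** (Computation). *For fixed $T$, there is a polynomial-time algorithm that, given integers $z\ge1$ and $\rho\ge z^2$, either returns a $(z,K\rho)$-buffered period-1 plan or fails. It does not fail if a $(2z,\rho)$-buffered period-1 plan exists.*

*Proof.* See Appendix A.2. ∎

## 4. Analysis of the Tracking Policy

The main step is to show that a good buffered plan exists whenever some policy has a small shortfall with high probability.

**Proposition 3** (Existence). *There is a constant $C_0$, depending only on $T$, such that for every $z\ge1$ there is a $(z,\rho)$-buffered period-1 plan with*
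$$\rho=K\big(G(e^{-C_0z^2})+z^2+\sqrt Ne^{-z^2}\big).$$

*Proof.* See Appendix B. ∎

The idea is that a policy that fails this rarely must cope with shocks of order $z$ standard deviations in every direction. Conditioning on such a shock changes the law of the whole system substantially, but it changes the laws of most individual items very little. We can therefore average the policy's responses to the shock item by item. A bounded number of these averaged responses supplies the lotteries we need.

**Theorem 1** (Performance guarantees). *Fix $T$. There are constants $C\ge1$ and $K$, depending only on $T$, such that the following hold for every problem of §2.1, where*
$$\Lambda(\delta)=G(\delta^C)+\delta\sqrt N+\log(1/\delta).$$

*(i) There is a polynomial-time policy $\hat\pi$ with*
$$L-K\inf_{0<\delta\le1/2}\Lambda(\delta)\ \le\ V^{\hat\pi}\ \le\ V^*\ \le\ L .$$
*In particular, $L-V^{\hat\pi}\le K\big(G((2N)^{-C})+\log 2N\big)$.*

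*(ii) Given a rational $\delta\in(0,1/2]$ as part of the input, there is a polynomial-time policy $\pi$ with $\mathbb P\big(R^\pi>K\Lambda(\delta)\big)\le\delta$.*

*Proof.* For an integer $z\ge1$, run the algorithm of Proposition 2 with parameters $K_0z$ and $\rho=2^i(K_0z)^2$ for $i=0,1,\dots$. Let $\rho(z)$ be the first value at which it succeeds. Proposition 3, applied with $2K_0z$, gives
$$\rho(z)\le K\big(G(e^{-4C_0K_0^2z^2})+z^2+\sqrt Ne^{-z^2}\big). \tag{5}$$
Since $G\le KS$, this takes $O(\log S)$ trials. By Proposition 1, the resulting tracking policy has gap at most $K\Gamma(z)$, where $\Gamma(z)=\rho(z)+\sqrt Ne^{-z^2/2}$.

(i) Let $\hat\pi$ use the $z\le\lceil\sqrt{2\log 2N}\rceil$ that minimizes $\Gamma(z)$, to within a factor of two. For $\delta\ge1/(2N)$, the choice $z=\lceil\sqrt{2\log(1/\delta)}\rceil$ satisfies $e^{-z^2/2}\le\delta$ and $z^2\le8\log(1/\delta)$. Because $G$ is nonincreasing, (5) gives $\Gamma(z)\le K\Lambda(\delta)$ when $C$ is large enough. Smaller $\delta$ are covered because $\Lambda(1/(2N))\le\Lambda(\delta)+1\le3\Lambda(\delta)$. The other two inequalities follow from feasibility and $R^\pi\ge0$.

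(ii) Take the least integer $z\ge1$ with $Ke^{-z^2}\le\delta$, where $K\geq 1$ is the constant in Proposition 1. Then $z^2$ is at most a constant times $\log(1/\delta)$, and (5) gives $\rho(z)\le K\Lambda(\delta)$ when $C$ is large enough. Now apply the tail bound of Proposition 1. ∎

The next result states the guarantee in terms of expected values alone.

**Corollary 1** (Adapting to the duality gap). *For fixed $T$ and $\theta=1/(C+1)$, the policy $\hat\pi$ satisfies*
$$\Delta\ \le\ L-V^{\hat\pi}\ \le\ K\sqrt N\left(\frac{1+\Delta}{\sqrt N}\right)^{\theta}. \tag{6}$$

*Proof.* Let $\delta=((1+\Delta)/\sqrt N)^\theta$. If $\delta\le1/2$, then (1) gives
$$G(\delta^C)+\log(1/\delta)\le(\Delta+1)\delta^{-C}=\delta\sqrt N,$$
so $\Lambda(\delta)\le2\delta\sqrt N$. If $\delta>1/2$, then (1) gives $\Lambda(1/2)\le K\sqrt N\le2K\delta\sqrt N$. ∎

By (1), the right side of (6) is always $O(\sqrt N)$. Along any sequence of problems with a common horizon and $N\to\infty$, the gap of $\hat\pi$ is $o(\sqrt N)$ if and only if the gap of an optimal policy is. The same equivalence holds for being $O(N^{1/2-\varepsilon})$ for some $\varepsilon>0$. The example of §2.3 shows that the optimal Lagrangian index policy has neither property.

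## 5. A Limit on the Exponent

One might hope to take $\theta=1$ in (6), which would approximate $1+\Delta$ within a constant factor. This is ruled out by the randomized form of the exponential time hypothesis (Impagliazzo and Paturi 2001), under which 3-SAT with $\nu$ variables has no bounded-error algorithm with running time $2^{o(\nu)}$.

**Theorem 2** (Hardness). *Under the randomized exponential time hypothesis, there is a horizon $T$ for which no polynomial-time policy satisfies the upper bound in (6) on all problems, for any $\theta>1/2$ and any constant $K$.*

*Proof.* See Appendix C. ∎

The proof exploits the nonconvexity noted in §3.3. Each of many groups of items is adequately buffered when used alone, but no substantial mixture of groups is. The DM must then solve a covering problem to decide which groups to prepare.

## 6. Conclusions

For a fixed horizon, the $\sqrt N$ guarantee for dynamic selection problems can be replaced by one that shrinks with the duality gap of the problem at hand, with no conditions on the items or on the relaxed solution. The policy that achieves this may depart from the relaxed optimum in order to reduce variance or gain flexibility. We have not determined the best exponent $\theta$ for a given horizon, nor whether the logarithmic term in Theorem 1 can be removed.

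## A. Proofs for §3: Buffered Policies

### A.1. Proof of Proposition 1

We use Bernstein's inequality in the following form. Suppose independent variables lie within $b$ of their means and have total variance $V$. Then their sum exceeds its mean by more than $2z\sqrt V+z^2b$ with probability at most $e^{-z^2}$. In particular, if they lie in $[0,b]$ and have total mean $\mu$, their sum exceeds $2\mu+2z^2b$ with probability at most $e^{-z^2}$.

**Reduction to the virtual system.** Let $\tilde c$ be the total virtual cost, $\tilde n_t$ the virtual number of selections, and $X=\sum_t|\tilde n_t-N_t|$. At most $(\tilde n_t-N_t)^+$ items are retired in period $t$, so at most $X$ are retired in all. Each adds at most $2T^2$ to the cost. Also $N_t-n_t\le|N_t-\tilde n_t|+X$. Hence $R^\pi\le\tilde c+4T^2X$.

Identity (2) holds for the options actually adopted, and rounding in step (b) adds at most $T$ to $\eta_t$. So $|\tilde n_j-N_j|\le\rho+\sum_t(\eta_t+T)$ for every $j$, and
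$$R^\pi\le\tilde c+K\Big(\rho+\sum_t\eta_t\Big). \tag{7}$$

For each item, generate in advance its duty period and two trajectories. The first always keeps the first draw. The second branches off at the duty period, takes the second draw, and continues with fresh randomness. Both have the law prescribed by the plan, and these data are independent across items. Each virtual item follows one of its two trajectories.

Therefore $\tilde c$ is bounded by a sum of independent variables in $[0,4T^2]$ with total mean at most $2\rho$. It follows that $\mathbb P(\tilde c>K\rho)\le e^{-z^2}$ and $\mathbb E\tilde c^2\le K\rho^2$.

**Bounding $\eta_t$.** Fix $t$ and let
$$Y(v)=\sum_{s:\,d_s=t}\big(v\cdot(f(o_s)-f(o'_s))\big)^+ .$$
The minimax theorem applied to (4) gives $\eta_t=\max_{|v|\le1}\{v\cdot D_t-Y(v)\}$.

Items on duty have so far followed their first trajectories, so $Y(v)$ is a sum of independent variables in $[0,|v|]$. Its mean is
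$$\bar Y(v)=\frac1{2T}\sum_s\mathbb E|v\cdot(g_{t,s}-g'_{t,s})|,$$
where $g'$ comes from an independent draw from the same lottery. Thus $\bar Y$ is a seminorm, and $\bar Y\ge F_t/(2T)$ by Jensen's inequality.

For a constant $A\ge1$ chosen below, consider the norm $\nu(v)=\bar Y(v)+A\rho|v|$. On its unit sphere,
$$z^2|v|\le1/A,\qquad F_t(v)\le2T,\qquad z\sigma_t(v)\le(2T+1)/K_0 .$$
Choose a $1/10$-net of this sphere, in the norm $\nu$, with at most $21^T$ points, and let $v$ be a net point. With probability at least $1-2e^{-z^2}$, we have $|Y(v)-\bar Y(v)|\le3/\sqrt A$.

Given the history through the options adopted in period $t-1$, $v\cdot D_t$ is a sum of independent centered variables bounded by $|v|$. Its conditional variance $V$ is at most the sum of the corresponding conditional variances over both trajectories of every item. That sum has independent terms in $[0,2|v|^2]$ and mean at most $2(\sigma_t(v)^2+|v|F_t(v))$. Two applications of Bernstein's inequality show that, with probability at least $1-2e^{-z^2}$,
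$$z^2V\le\frac{4(2T+1)^2}{K_0^2}+\frac{8T}A+\frac4{A^2}\qquad\text{and}\qquad v\cdot D_t\le2z\sqrt V+\frac1A .$$

Choose $A$ and $K_0$ large. Then, outside an event of probability $Ke^{-z^2}$, every net point satisfies $v\cdot D_t\le1/2$ and $Y(v)+A\rho|v|\in[0.9,1.1]$. Both functions are sublinear in $v$. On the whole sphere, the first is therefore at most $5/9$. The second is at most $11/9$, and hence at least $0.9-11/90=7/9$. So $v\cdot D_t-Y(v)\le A\rho|v|$ for all $v$, which means $\eta_t\le A\rho$. With (7), this proves the tail bound.

**The expected shortfall.** Taking $y=0$ in (4) gives $\eta_t\le\|D_t\|$. The two-trajectory bound and (3) give $\mathbb E\|D_t\|^2\le2T(N+\rho)$. Hence $\mathbb E(R^\pi)^2\le K(N+\rho^2)$ by (7). The Cauchy–Schwarz inequality on the event $\{R^\pi>K\rho\}$ now gives the second claim. ∎

### A.2. Proof of Proposition 2

We carry rounded forecasts as state variables, in the manner of the promised values of Spear and Srivastava (1987).

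**The linear programs.** A period-$t$ *label* is a vector in $\{0,1/S,\dots,1\}^T$ that vanishes before coordinate $t$. A *node* $q_t=(x_t,u_t,a_t)$ consists of a state, an action and a period-$t$ label. For each item, the variables are the law of $q_1$ and, for $t\ge2$, the joint law of $(q_{t-1},b_t,q_t)$, where $b_t$ is another period-$t$ label. We impose the following constraints.

- The laws agree on each $q_t$, the state $x_1$ is the initial state, and given $q_{t-1}$ the state $x_t$ has the item's transition law.
- We have $a_T=u_Te_T$. With $\hat\xi_t=u_{t-1}e_{t-1}+b_t-a_{t-1}$ and $\hat g_t=a_t-b_t$,
$$\|\mathbb E[\hat\xi_t\mid q_{t-1}]\|\le1/S,\qquad\|\mathbb E[\hat g_t\mid q_{t-1},x_t,b_t]\|\le1/S. \tag{8}$$

These constraints become linear when multiplied by the probability of the conditioning event. Let $\hat c$ be the expected total cost and $\hat m=\sum_s\mathbb Ea_{1,s}$. Define $\hat\Sigma_t,\hat\sigma_t,\hat F_t$ from $\hat\xi,\hat g$ as in §3.1. All of these except $\hat\sigma_t$ are linear in the variables.

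Enumerate all integer matrices $M_2,\dots,M_T$ with entries in $[-S,S]$. For each choice, add the constraints that $\hat c\le\rho$, that $\|\hat m-\mathbf N^1\|\le\rho+1$, that $\hat\Sigma_t$ is entrywise within $1$ of $M_t$, and that
$$2z\Big\lceil\sqrt{(v^\top M_tv)^+}\Big\rceil\le\hat F_t(v)+8\rho|v|\qquad\text{for all }v\in\mathbb Z^T\text{ with }\|v\|\le S. \tag{9}$$
This gives at most $(2S+1)^{T^3}$ LPs of polynomial size. The algorithm fails if all are infeasible.

**From a plan to a feasible solution.** Given a $(2z,\rho)$-buffered plan, obtain $a_t$ and $b_t$ by rounding $f(o_t)$ and $f(\ell_t)$ down, and obtain $M_t$ by rounding $\hat\Sigma_t$. The martingale property gives (8). Moreover $\hat c=c$, $\|\hat m-m\|\le1$, $\hat\sigma_t(v)\le\sigma_t(v)+|v|$ and $F_t(v)\le\hat F_t(v)+|v|$. The left side of (9) is at most $2z(\sigma_t(v)+3|v|)$, so (9) holds because $\rho\ge z\ge1$.

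**From a feasible solution to a plan.** Feasibility gives $2z\hat\sigma_t(v)\le\hat F_t(v)+10\rho|v|$ for the directions in (9). Scale any other direction so that $\|v\|=S$, and round it toward zero to an integer vector $v'$. Then $|v'|\le|v|$ and $|v-v'|\le T|v|/S$. Since $\hat\sigma_t$ and $\hat F_t$ are seminorms bounded by $S|\cdot|$,
$$2z\hat\sigma_t(v)\le\hat F_t(v)+K\rho|v|\qquad\text{for all }v. \tag{10}$$

Regard each node $q_{t-1}$ of positive probability as an option. Its lottery at next state $x_t$ is the conditional law of $q_t$ given $(q_{t-1},x_t)$, and is arbitrary if $x_t$ cannot occur. The laws of $q_1$ then form a plan with $c=\hat c$.

By (8) and backward induction, $\|f(q_t)-a_t\|\le2T/S$. Hence $\|m-\mathbf N^1\|\le K\rho$, and $f(\ell_t)$ is within $K/S$ of $\bar b_t=\mathbb E[b_t\mid q_{t-1},x_t]$. Jensen's inequality gives $\sigma_t(v)\le\hat\sigma_t(v)+K|v|$. Together with (8), it also gives
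$$\mathbb E|v\cdot(b_t-\bar b_t)|\le\mathbb E|v\cdot(a_t-\bar b_t)|+|v|/S .$$
By the triangle inequality, $\hat F_t(v)\le2F_t(v)+K|v|$. Substituting in (10) shows that the plan is $(z,K\rho)$-buffered. ∎

## B. Proofs for §4: Analysis of the Tracking Policy

The proof of Proposition 3 rests on two lemmas and on Kolmogorov's lower exponential bound (Ledoux and Talagrand 1991, Lemma 8.1). That bound states that for each $\gamma>0$ there are $x_0,\varepsilon_0>0$ with the following property. If $X_s$ are independent and centered, with $|X_s|\le b$ and total variance $\sigma^2>0$, then
$$\mathbb P\Big(\sum_sX_s>x\sigma\Big)\ge e^{-(1+\gamma)x^2/2}\qquad\text{whenever }x\ge x_0\text{ and }xb\le\varepsilon_0\sigma. \tag{11}$$
In this appendix we take $\gamma=1$.

The first lemma is a form of the standard entropy argument that conditioning has little effect on marginals (Csiszár 1984, Raz 1998).

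**Lemma 1.** *Let $P=\prod_sP_s$ be a product law on a finite set, and let $Q$ be $P$ conditioned on an event of probability at least $e^{-H}$. Let $\phi_s$ depend only on coordinate $s$.*

*(a) If $0\le\phi_s\le b$, then each of $\sum_s\mathbb E_P\phi_s$ and $\sum_s\mathbb E_Q\phi_s$ is at most twice the other plus $2bH$.*

*(b) If each $\phi_s$ takes values in an interval of length $b$, then*
$$\Big|\sum_s(\mathbb E_Q\phi_s-\mathbb E_P\phi_s)\Big|\le2\Big(H\sum_s\operatorname{Var}_P\phi_s\Big)^{1/2}+bH .$$

*Proof.* Let $Q_s$ be the marginals of $Q$ and $d_s(y)=|\sqrt{P_s(y)}-\sqrt{Q_s(y)}|$. Squared Hellinger distance is at most relative entropy, and $P$ is a product law, so
$$\sum_{s,y}d_s(y)^2\le\sum_s\mathrm{KL}(Q_s\|P_s)\le\mathrm{KL}(Q\|P)\le H .$$
Part (a) follows from $P_s\le2Q_s+2d_s^2$ and its mirror image. For (b), center $\phi_s$ under $P$, use $|P_s-Q_s|\le2d_s\sqrt{P_s}+d_s^2$, and apply the Cauchy–Schwarz inequality. ∎

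The second lemma moves a buffered plan back by one period.

**Lemma 2.** *There is a constant $K_1\ge1$, depending only on $T$, with the following property. Let $t<T$, $z\ge1$ and $\rho\ge z^2+\sqrt Ne^{-z^2}$. Suppose that in joint state $x$ the action vector $u$ selects exactly $N_t$ items and costs at most $\rho$. Suppose also that, with probability at least $1-e^{-K_1z^2}$, the next joint state admits a $(z,\rho)$-buffered period-$(t+1)$ plan. Then $x$ admits a $(z/K_1,K_1\rho)$-buffered period-$t$ plan.*

*Proof.* Let $P$ be the product law of the next state $y$, and let $\mathbf N'=\mathbf N^{t+1}$. Let $\mathcal G$ be the set of states that admit such a plan, and fix one plan for each $y\in\mathcal G$. The constants $K$ below do not depend on $K_1$.

A *continuation* $\ell$ assigns a lottery to each item $s$ and each of its next states $y_s$. Together with $u$, it defines a period-$t$ plan, whose statistics we denote by $\sigma^\ell_\tau$ and $F^\ell_\tau$. Let $f^\ell_s(y_s)$ be the forecast of the lottery, $m^\ell=\sum_s\mathbb E_Pf_s^\ell$, and $c^\ell$ the expected cost after period $t$. Then
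$$\sigma^\ell_{t+1}(v)^2=\sum_s\operatorname{Var}_P(v\cdot f^\ell_s).$$
For $\tau\ge t+2$, each of $c^\ell$, $\sigma^\ell_\tau(v)^2$ and $F^\ell_\tau(v)$ has the form $\sum_s\mathbb E_P\phi_s$. Here $\phi_s(y_s)$ is nonnegative, linear in the lottery at $(s,y_s)$, and bounded by $2T^2$, $|v|^2$ and $|v|$, respectively.

A *blend* of several continuations mixes their lotteries with weights that may depend on $(s,y_s)$. Let $A=\max\{x_0,\,2\sqrt T+2\sqrt{1+5T^3}\}$, and require $K_1\ge A^2+1$.

**Step 1: A continuation for each event that is not too rare.** Let $E\subseteq\mathcal G$ have $P(E)\ge e^{-(A^2+1)z^2}$. Classify the states $y\in E$ by rounding every entry of their plans' matrices $\Sigma_\tau$ down to a multiple of $\rho^2/z^2$. By (3), an entry has at most
$$2(N+\rho)z^2/\rho^2+2\le2z^2e^{2z^2}+4\le e^{5z^2}$$
rounded values. Let $Q$ be $P$ conditioned on the most likely class. Lemma 1 applies with
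$$H=\log(1/P(E))+5T^3z^2\le Kz^2\le K\rho .$$

Define $\ell^E$ at $(s,y_s)$ by averaging item $s$'s lottery in the plan for $y$, under $Q$ conditional on $y_s$. If $Q_s(y_s)=0$, use any lottery. We mark the statistics of $\ell^E$ with a superscript $E$. By linearity,
$$\Big\|\sum_s\mathbb E_Qf^E_s-\mathbf N'\Big\|\le\rho, \tag{12}$$
and so Lemma 1(b) gives
$$|v\cdot(m^E-\mathbf N')|\le2\sqrt H\,\sigma^E_{t+1}(v)+K\rho|v|. \tag{13}$$

For $\tau\ge t+2$, let $\underline\sigma$ be the least value of $\sigma_\tau(v)$ among the plans in the class. The values of $\sigma_\tau(v)^2$ within the class differ by at most $\rho^2|v|^2/z^2$, and every plan in it is buffered. Lemma 1(a) therefore gives
$$\sigma^E_\tau(v)^2\le2\underline\sigma^2+2(\rho^2/z^2+H)|v|^2,\qquad z\underline\sigma\le2F^E_\tau(v)+(2H+\rho)|v| .$$
Applying Lemma 1(a) to costs as well, we obtain
$$c^E\le K\rho,\qquad z\sigma^E_\tau(v)\le K\big(F^E_\tau(v)+\rho|v|\big)\quad(\tau\ge t+2). \tag{14}$$

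**Step 2: Flexibility in every direction.** Let $\ell^0=\ell^{\mathcal G}$, for which $H\le(1+5T^3)z^2$. Write $\sigma(v)=\sigma^0_{t+1}(v)=\sqrt{v^\top\Sigma v}$. We claim that for each $v\ne0$ there are an event $E$ as in Step 1 and a blend $\ell$ of $\ell^0$ and $\ell^E$, with weights in $\{0,1\}$, such that
$$v\cdot(m^\ell-\mathbf N')\ge\sqrt T\,z\sigma(v)-K\rho|v|. \tag{15}$$

If $Az|v|>\varepsilon_0\sigma(v)$, then $z\sigma(v)\le K\rho|v|$, and $\ell=\ell^0$ works by (13). Otherwise, let
$$E=\Big\{y\in\mathcal G:\ v\cdot\Big(\sum_sf^0_s(y_s)-m^0\Big)<-Az\sigma(v)\Big\}.$$
By (11), $P(E)\ge e^{-A^2z^2}-e^{-K_1z^2}\ge e^{-(A^2+1)z^2}$. Put $\beta=v\cdot(m^0-\mathbf N')$. The law $Q$ from Step 1 is supported on $E$, so (12) yields
$$\sum_s\mathbb E_Q\,v\cdot(f^E_s-f^0_s)\ge Az\sigma(v)-\beta-\rho|v| .$$
Taking positive parts and applying Lemma 1(a),
$$\sum_s\mathbb E_P\big(v\cdot(f^E_s-f^0_s)\big)^+\ge\tfrac12\big(Az\sigma(v)-\beta\big)-K\rho|v| .$$
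Let $\ell$ use $\ell^E$ exactly where $v\cdot f^E_s>v\cdot f^0_s$. Then
$$v\cdot(m^\ell-\mathbf N')\ge\tfrac12\big(Az\sigma(v)+\beta\big)-K\rho|v|.$$
By (13), $\beta\ge-2\sqrt{1+5T^3}\,z\sigma(v)-K\rho|v|$. The choice of $A$ now gives (15).

There are finitely many such blends. By (15) and a comparison of support functions, each of the $2T$ points $\pm\sqrt Tz\,\Sigma^{1/2}e_i$ is within $\ell_\infty$ distance $K\rho$ of the convex hull of their vectors $m^\ell-\mathbf N'$. By Carathéodory's theorem, $T+1$ blends suffice for each point. Besides $\ell^0$, they involve continuations $\ell^1,\dots,\ell^M$ from Step 1, with $M\le2T(T+1)$.

Let $\mathcal K$ be the set of vectors $m^\ell-\mathbf N'$ over all blends of $\ell^0,\dots,\ell^M$. It is compact and convex. Since $\sqrt T\max_i|v\cdot\Sigma^{1/2}e_i|\ge\sigma(v)$, its support function satisfies
$$h(v)=\sum_s\mathbb E_P\max_jv\cdot f^j_s-v\cdot\mathbf N'\ \ge\ z\sigma(v)-K'\rho|v| \tag{16}$$
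for a constant $K'$ depending only on $T$.

**Step 3: A balanced blend.** Define
$$h_+(v)=h(v)+(K'+1)\rho|v|\ \ge\ z\sigma(v)+\rho|v|,$$
$$W(v)=h(v)+h(-v)=\sum_s\mathbb E_P\Big[\max_jv\cdot f^j_s-\min_jv\cdot f^j_s\Big].$$
For any blend, $|v\cdot(f_s^\ell-f^0_s)|$ is at most the bracketed term, which is at most $|v|$. Hence
$$\sigma^\ell_{t+1}(v)\le\sigma(v)+\sqrt{|v|W(v)}. \tag{17}$$

Let $\bar\ell$ be the blend with equal weights, and let $\bar\beta=m^{\bar\ell}-\mathbf N'$. Applying (13) and (17) to each $\ell^j$ gives
$$|v\cdot\bar\beta|\le K\big(h_+(v)+z\sqrt{|v|W(v)}\big).$$
The maximum of $M+1$ numbers exceeds their mean by at least $1/(M+1)$ times their range, so
$$W(v)\le(M+1)\big(h(v)-v\cdot\bar\beta\big).$$
Since $z^2|v|\le h_+(v)$, these two inequalities give $W\le K(h_++\sqrt{h_+W})$. Hence $W\le Kh_+$, and then $|v\cdot\bar\beta|\le Kh_+(v)$ for all $v$.

Now $h_+$ is the support function of $\mathcal K$ enlarged by a cube of radius $(K'+1)\rho$. So for a constant $\kappa>0$ depending only on $T$, there is a blend $\ell'$ with $\|m^{\ell'}-\mathbf N'+\kappa\bar\beta\|\le K\rho$. Set
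$$\ell=(\ell'+\kappa\bar\ell)/(1+\kappa).$$
Then $\|m^\ell-\mathbf N'\|\le K\rho$. Moreover, at every $(s,y_s)$ each $\ell^j$ has weight at least $\alpha=\kappa/((1+\kappa)(M+1))$.

**Step 4: The blend is buffered.** By (14), the plan defined by $u$ and $\ell$ costs at most $\rho+\sum_jc^j\le K\rho$. Its mean $N_te_t+m^\ell$ is within $K\rho$ of $\mathbf N^t$.

For $\tau\ge t+2$, we have $\sigma^\ell_\tau\le\sum_j\sigma^j_\tau$ and $F^\ell_\tau\ge\alpha\sum_jF^j_\tau$. So (14) gives
$$z\sigma^\ell_\tau(v)\le K\big(F^\ell_\tau(v)+\rho|v|\big). \tag{18}$$
For $\tau=t+1$, Jensen's inequality gives
$$F^\ell_{t+1}(v)\ge\alpha\sum_s\mathbb E_P\sum_j|v\cdot(f^j_s-f_s^\ell)|\ge\alpha W(v).$$
Applying (16) to $v$ and $-v$ gives $z\sigma(v)\le W(v)/2+K'\rho|v|$. With (17) and $z^2\le\rho$, this yields $z\sigma^\ell_{t+1}(v)\le W(v)+K\rho|v|$. Thus (18) holds for $\tau=t+1$ as well, and the lemma follows for $K_1$ large enough. ∎

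**Proof of Proposition 3.** Define
$$z_t=K_1^{t-1}z,\qquad p=e^{-K_1z_T^2},\qquad R=G(p^T),\qquad\rho_t=K_1^{T-t}\big(R+z_T^2+\sqrt Ne^{-z^2}\big).$$
Choose a policy with $\mathbb P(R^\pi>R)\le p^T$. We may take it to be deterministic, since randomized policies are mixtures of deterministic ones, and we pad it with idle items.

Call a history up to the period-$t$ state *good* if the conditional probability of $\{R^\pi>R\}$ is at most $p^{T-t+1}$. The initial history is good. At a good history, the current action costs at most $R$, because costs are nonnegative. By Markov's inequality, the next history is then good with probability at least $1-p\ge1-e^{-K_1z_{t+1}^2}$.

At a good period-$T$ history, the policy's action is itself a $(z_T,\rho_T)$-buffered plan. By Lemma 2 and backward induction, the state at every good period-$t$ history admits a $(z_t,\rho_t)$-buffered plan. The case $t=1$ is the proposition, with $C_0=TK_1^{2T-1}$. ∎

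## C. Proofs for §5: A Limit on the Exponent

We reduce from the following problem: given a graph on vertices $1,\dots,p$ with a proper 3-coloring, and an integer $1\le k\le p$, is there a vertex cover of size at most $k$? This problem is NP-hard. Indeed, subdividing every edge of a graph twice gives an explicit 3-coloring and raises the minimum cover size by exactly the number of edges (Poljak 1974).

Fix an integer $D\ge1$, and let
$$B=\lceil p^{1/D}\rceil,\qquad n=4^{B^2},\qquad\omega=\sqrt n/p,\qquad\Omega=B^2\sqrt n .$$
Limits are taken as $p\to\infty$, so $p=n^{o(1)}$.

**Boxes.** Divide $[-\Omega,\Omega]$ into $I_0=[-\Omega,\omega]$, $I_a=[a\omega,(a+1)\omega]$ for $1\le a\le p$, and $I_{p+1}=[(p+1)\omega,\Omega]$. A *cell* is a product of three of these intervals, with coordinates indexed by colors. The cell of an edge $\{a,a'\}$ has $I_a$ and $I_{a'}$ in the coordinates given by the colors of $a$ and $a'$, and $I_0$ in the third.

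We create groups of $n$ items, each group associated with a box $\prod_i[\alpha_{ji},\beta_{ji}]$. There is one *vertex group* for each vertex $a$. Its box has $I_a$ in the coordinate of $a$'s color and $[-\Omega,\Omega]$ in the others. There is also one *free group* for each cell that is not an edge cell, and its box is that cell.

For large $p$, there are $J\le p^4\le B^{4D}$ groups. Give them distinct codes in $\{1,\dots,B\}^{4D}$, and extend each code to length $8D$ by appending the complement $B+1-a$ of each digit $a$. Let
$$\varepsilon=1/(JpB^3),\qquad\varsigma_a=\varepsilon^a\sqrt n\quad(1\le a\le B),$$
so that every $\varsigma_a=n^{1/2-o(1)}$. Let $z$ be an integer with $z^2=(1+o(1))\log n$.

**The selection problem.** There are $T=8+16D$ periods. The first two carry no rewards. In later periods an item earns $1$ if it is selected while *eligible*, and nothing otherwise.

1. Period 1 has limit $kn$. A vertex-group item becomes *ready* if selected, and free-group items are always ready. For each color $i$ there are also $n$ signal items, each of which receives an independent fair sign after period 1. Let $n/2+\zeta_i$ be the number of plus signs.

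2. Period 2 has limit $n$. A ready item becomes *active* if selected. Its later eligibilities are then drawn, independently of other items. Group items that are not active are never eligible.

3. There follow six periods $(i,\pm)$, each with limit $n/2+\Omega$. A signal item is eligible in the period matching its color and sign. An active item of group $j$ is eligible in $(i,+)$ with probability $(\Omega-\alpha_{ji}+\omega/9)/n$, and in $(i,-)$ with probability $(\Omega+\beta_{ji}+\omega/9)/n$.

4. For each code position there is a pair of periods, each with limit $n$, and $n$ reserve items that can each earn once, in either period of the pair. An active item with digit $a$ in this position is eligible in neither period with probability $\varsigma_a^2/(2n)$, in both with probability $\varsigma_a^2/(2n)+z\varsigma_a/n$, and otherwise in the first only.

This problem has size $n^{O(1)}$, and $N=n^{1+o(1)}$. Let $U$ be the sum of the limits after period 2. The prices $(0,0,1,\dots,1)$ show that $L\le U$. We call $U$ minus the total reward the *loss*. If $X$ counts the eligibilities of active items in a pair of periods, the least possible loss in that pair is $(n-X)^+$. An active item with digit $a$ contributes mean $1+z\varsigma_a/n$ and variance $(1+o(1))\varsigma_a^2/n$ to $X$.

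**If a cover exists, then $V^*\ge U-n^{o(1)}$.** Select the cover's groups in period 1. The boxes of the fully ready groups then cover $[-\Omega,\Omega]^3$, which contains $\zeta$ except with probability $6e^{-2B^4}=o(1/n)$. In period 2, activate one ready group whose box contains $\zeta$.

In each period $(i,\pm)$, the number of eligible items has conditional mean at least $\omega/9$ above the limit and conditional variance at most $3\Omega$. By Bernstein's inequality, the expected loss there is $o(1)$. In a pair where the group has digit $a$, use $y^+\le e^{\mu y}/\mu$ with $\mu=z/\varsigma_a=o(1)$ to obtain
$$\mathbb E(n-X)^+\le\frac{\varsigma_a}{z}\exp\big(-z^2+(1+o(1))z^2/2\big)\le n^{o(1)} .$$

**If no cover exists, then $V^*\le U-n^{1/4-o(1)}$.** Fix any period-1 action. Call a vertex group *prepared* if at least $(1-J\varepsilon)n$ of its items are ready. Since $(k+1)J\varepsilon<1$, at most $k$ groups are prepared, so some edge has neither endpoint prepared.

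Let that edge's cell be $\prod_iI_{a_i}$. By the Berry–Esseen theorem, with probability at least a constant times $p^{-3}$, we have $\zeta_i/\omega\in[a_i+1/3,\,a_i+2/3]$ for all $i$. Condition on such a $\zeta$ and on the period-2 action. Let $nw_j$ be the number of active items in group $j$, so that $\sum_jw_j\le1$. Call group $j$ *heavy* if $w_j\ge\varepsilon$. There are three cases.

*Case 1: $\sum_jw_j\le1-\varepsilon$.* In any pair, $\mathbb EX\le n-\varepsilon n+z\sqrt n$. The expected loss is at least $n^{1-o(1)}$.

*Case 2: $\sum_jw_j>1-\varepsilon$ and at most one group is heavy.* Some group has $w_j\ge1-J\varepsilon$, so it is free or prepared. In some coordinate, $\zeta_i$ therefore lies at least $\omega/3$ outside $[\alpha_{ji},\beta_{ji}]$. In one of the periods $(i,\pm)$, the limit then exceeds the expected number of eligible items by at least
$$\omega/3-\omega/9-3J\varepsilon\Omega\ \ge\ \omega/9 .$$
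The expected loss is at least $n^{1/2-o(1)}$.

*Case 3: at least two groups are heavy.* Choose a code position in which the heavy groups do not all agree. Those with the smallest digit and those with the largest digit form disjoint sets, so one of these sets has weight at most $1/2$. Passing to the complementary position if necessary, we may assume it is the set with the smallest digit $a$.

Let $a(j)$ be the digit of group $j$ in this position, and let $\bar\varsigma^2=\sum_jw_j\varsigma_{a(j)}^2\ge\varepsilon\varsigma_a^2$. The groups with $a(j)\le a$ have total weight at most $1/2+J\varepsilon$. By the Cauchy–Schwarz inequality,
$$\sum_jw_j\varsigma_{a(j)}\le\sqrt{1/2+J\varepsilon}\;\bar\varsigma+\varepsilon\varsigma_a\le\big(1/\sqrt2+o(1)\big)\bar\varsigma .$$
For the corresponding pair, $\mathbb EX\le n+(1/\sqrt2+o(1))z\bar\varsigma$ and $\operatorname{Var}X=(1+o(1))\bar\varsigma^2$. Applying (11) with arbitrarily small $\gamma$ gives
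$$\mathbb P(X\le n-\bar\varsigma)\ge e^{-(1+o(1))z^2/4}=n^{-1/4-o(1)}.$$
Since $\bar\varsigma=n^{1/2-o(1)}$, the expected loss is at least $n^{1/4-o(1)}$.

The event on which we conditioned has probability $n^{-o(1)}$, so the claim follows.

**Completing the reduction.** Suppose a polynomial-time policy $\pi$ satisfies the upper bound in (6) for this horizon with some $\theta>1/2$. If a cover exists, then $U-L$ and $\Delta$ are both at most $n^{o(1)}$, so $U-V^\pi\le n^{(1-\theta)/2+o(1)}$. If no cover exists, then $U-V^\pi\ge n^{1/4-o(1)}$.

Polynomially many simulations estimate $V^\pi$ to within $1$ with high probability. Since $(1-\theta)/2<1/4$, this decides the cover problem in randomized time $n^{O(1)}=2^{O(p^{2/D})}$. A 3-SAT formula with $\nu$ variables reduces to a graph with $p\le\nu^{c}$ vertices, for an absolute integer constant $c$. Taking $D=4c$ would solve 3-SAT in randomized time $2^{O(\sqrt\nu)}$, contrary to the hypothesis. ∎

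## References

Adelman, D. and Mersereau, A. J. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56(3).

Brown, D. B. and Smith, J. E. (2020). Index policies and performance bounds for dynamic selection problems. *Management Science* 66(7). Section and theorem numbers refer to the version of November 21, 2017.

Brown, D. B. and Zhang, J. (2022). Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research* 70(5).

Brown, D. B. and Zhang, J. (2025). Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research*, doi:10.1287/opre.2022.0601.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12(3).

Gast, N., Gaujal, B. and Yan, C. (2024). Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research* 49(4).

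Hawkins, J. T. (2003). *A Lagrangian Decomposition Approach to Weakly Coupled Dynamic Optimization Problems and Its Applications.* PhD thesis, MIT.

Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. *Advances in Neural Information Processing Systems.*

Hong, Y., Zhang, X., Xie, Q., Chen, Y. and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

Hu, W. and Frazier, P. (2017). An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2).

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15(2).

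Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

Spear, S. E. and Srivastava, S. (1987). On repeated moral hazard with discounting. *Review of Economic Studies* 54(4).

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A.

Yan, C., Wang, W. and Ying, L. (2025). Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. *Advances in Neural Information Processing Systems*; arXiv:2410.15003.

Zayas-Cabán, G., Jasin, S. and Wang, G. (2019). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Advances in Applied Probability* 51(3).

Zhang, J. (2024). Leveraging nondegeneracy in dynamic resource allocation. Working paper.

Zhang, X. and Frazier, P. I. (2021). Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.
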